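# Set estimation under an integral bound on the mean curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set $S\subset[0,1]^d$, $d\ge2$, is to be recovered from $n$ independent points whose density vanishes off $S$ and is bounded above and below on $S$. Convexity and rolling ball conditions are known to give the rate $n^{-2/(d+1)}$ for the distance in measure. We obtain the same rate, up to a power of $\log n$, from two much weaker assumptions: the absolute mean curvature of the boundary has bounded integral, and the boundary area in any ball of radius $r$ is $O(r^{d-1})$. The estimator uses none of these bounds. The result rests on an extension of the Dudley–Bronshtein entropy bound from convex sets to this class, again up to logarithms. The exponent is optimal. It is lost if the mean curvature is only integrable to a power less than one or, for $d\ge4$, if the area condition is dropped.

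## 1. Introduction

Suppose that we observe random points $X_1,\dots,X_n$ in an unknown set $S\subset\mathbb R^d$, and that an estimator of $S$ is judged by the volume of its symmetric difference with $S$. For convex sets the minimax rate is $n^{-2/(d+1)}$, and the convex hull attains it (Brunel [8]; see Dümbgen and Walther [11] for the Hausdorff metric). The same rate holds for boundaries parametrized with two bounded derivatives (Mammen and Tsybakov [13]). Both classes have metric entropy of order $\epsilon^{-(d-1)/2}$ (Dudley [10], Bronshtein [7]).

Rodríguez Casal [16] asked how far convexity can be relaxed at no cost in the rate. He proved that the $r$-convex hull converges at the rate $(\log n/n)^{2/(d+1)}$ when a ball of radius $r$ rolls on both sides of the boundary. In expectation the logarithm can be removed [3]. Related conditions are studied in [9], and [1] treats manifolds with boundary under assumptions on the reach. The hypotheses that yield the exponent $2/(d+1)$ in these works all bound every principal curvature, from one side or both, at every point.

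We show that, up to logarithms and under a bound on area ratios, it is enough to control the *sum* of the principal curvatures, and only *on average*. The resulting class contains the convex and the $r$-convex sets. It is also stable under unions, intersections and differences, the constants being added. Reflex corners, thin layers and narrow necks are all allowed.

The difficulty is that principal curvatures may cancel: a catenoid has zero mean curvature however narrow its neck is. The closest earlier results come from geometric measure theory. Allard [2] proved compactness for surfaces with bounded area and total mean curvature. Menne [14], following Schätzle [17], showed that their limits are covered, up to a null set, by countably many $C^2$ pieces; see [6] for zero mean curvature. These theorems do not bound the number of pieces needed for a given accuracy. Such a bound is what estimation requires, and it is our main geometric result.

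Section 2 introduces the class and Section 3 the estimator. The results are stated in Section 4 and proved in Section 5.

## 2. Notation and preliminary results

Throughout, $d\ge2$ and $m=d-1$. We write $\mu$ for Lebesgue measure, $d_\mu(S,T)=\mu(S\triangle T)$, and $B(z,r)$ for a closed ball. For unit vectors, $|\nu\wedge e|^2=1-(\nu\cdot e)^2$.

A *surface* $\Sigma$ is a finite family of smooth compact hypersurfaces without boundary, which may cross one another. We denote by $\sigma$ the sum of their area measures, by $\nu$ a unit normal and by $H$ the sum of the principal curvatures, and we put $\kappa=|H|\sigma$. In integrals, each member carries its own $\nu$ and $H$.

**Definition 1.** $\mathcal S_0(\Lambda)$ is the family of Borel sets $S\subset[0,1]^d$ whose boundary is contained in a surface satisfying
$$\sigma(\mathbb R^d)+\int|H|\,d\sigma\le\Lambda,\qquad \sigma(B(z,r))\le\Lambda r^m\quad(z\in\mathbb R^d,\ r>0).\tag{1}$$
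Its closure for $d_\mu$ is denoted by $\mathcal S(\Lambda)$.

Recall that a compact set is $r$-convex if its complement is a union of open balls of radius $r$.

**Proposition 1.** *The following subsets of $[0,1]^d$ belong to $\mathcal S(\Lambda)$, with $\Lambda$ depending only on $d$ and on $r$ or $A$:*

(a) *compact $r$-convex sets, in particular compact convex sets;*

(b) *sets with smooth boundary of area at most $A$ and with $|H|\le A$;*

(c) *for $d=3$, sets with smooth boundary and $\int H^2d\sigma\le A$.*

*Moreover, the union, intersection and difference of $S\in\mathcal S(\Lambda)$ and $S'\in\mathcal S(\Lambda')$ belong to $\mathcal S(\Lambda+\Lambda')$.*

We will use three standard facts; see Simon [18] for the first two. Let $\nabla^\Sigma$ and $\operatorname{div}_\Sigma$ be the tangential gradient and divergence. For a Lipschitz vector field $Y$, the first variation formula gives
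$$\Big|\int\operatorname{div}_\Sigma Y\,d\sigma\Big|\le\int|Y|\,d\kappa.\tag{2}$$
For a Lipschitz function $\psi\ge0$ and $r<r'$, the monotonicity formula gives
$$r^{-m}\!\int_{B(z,r)}\!\psi\,d\sigma\le r'^{-m}\!\int_{B(z,r')}\!\psi\,d\sigma+\int_r^{r'}\!t^{-m}\!\int_{B(z,t)}\!(\psi|H|+|\nabla^\Sigma\psi|)\,d\sigma\,dt.\tag{3}$$
Finally, if $\partial S\subset\Sigma$, slicing by lines of direction $e$ shows that, as measures,
$$|D_e1_S|\le|\nu\cdot e|\,\sigma.\tag{4}$$

## 3. The estimator

A *cylinder* with centre $z$, axis $e$, radius $\rho$ and aspect $\eta\in(0,1]$ is a set
$$Z=\{z+x+te:\ x\perp e,\ |x|\le\rho,\ |t|\le\eta\rho\}.$$
A *list* of length $N$ is a sequence of $N$ cylinders, each with a colour $0$ or $1$. It represents the set of those points of $[0,1]^d$ that lie in some cylinder of the list, the last such cylinder having colour $1$. This is a decision list in the sense of Rivest [15].

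By discretizing the parameters, fix a family $\mathcal D_n$ of at most $n^{C(d)}$ cylinders such that every cylinder of radius at most $d$ differs from a member of $\mathcal D_n$, inside $[0,1]^d$, by volume at most $n^{-2}$. Among the lists made from $\mathcal D_n$, minimize
$$\#\{i:X_i\notin G\}+\frac{n}{\log n}\,\mu(G)+N(\log n)^2,\tag{5}$$
where $G$ is the represented set and $N$ is the length. Ties are broken in a fixed order. The estimator $\widehat S_n$ is the resulting set.

Comparison with the empty list shows that the search is finite. The criterion is an excess mass (Hartigan [12]) with a complexity penalty of the usual kind [4].

## 4. Main results

We begin with the deterministic result.

**Theorem 1.** *There are $C$ and $K$, depending only on $d$ and $\Lambda$, with the following property. For every $S\in\mathcal S(\Lambda)$ and $0<\tau\le1/2$, some list of cylinders of radius at most $d$ has length $N$ and represents a set $G$ with*
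$$N\le C\tau^{-\frac{d-1}{d+1}}\log^K(1/\tau),\qquad d_\mu(S,G)\le C\tau^{\frac2{d+1}}\log^K(1/\tau).$$
*For $\epsilon\le1/2$, the logarithm of the $\epsilon$-covering number of $(\mathcal S(\Lambda),d_\mu)$ is at most $C\epsilon^{-(d-1)/2}\log^K(1/\epsilon)$.*

**Theorem 2.** *Let $X_1,X_2,\dots$ be independent with density $f$, where $a1_S\le f\le b1_S$, $a>0$ and $S\in\mathcal S(\Lambda)$. There are $K=K(d,\Lambda)$ and $C=C(d,\Lambda,a,b)$ such that, for $n\ge2$,*
$$\mathbb E\,d_\mu(S,\widehat S_n)\le Cn^{-2/(d+1)}(\log n)^K.$$
*With probability one, $d_\mu(S,\widehat S_n)$ satisfies the same bound for all large $n$.*

**Remark 1.** By Proposition 1(b), the bound on each principal curvature in [16] may be replaced by bounds on their sum and on the area. No radius has to be selected, since (5) involves none of $\Lambda,a,b$.

The next result shows that the exponent is optimal and examines the two conditions in (1). Part (i) is known from the convex case [8,13].

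**Theorem 3.** *There are $\Lambda_0(d)$ and $v_0(d)>0$ such that the following holds for $\Lambda\ge\Lambda_0$ and large $n$. For uniform samples from sets of volume at least $v_0$, the minimax risk for $d_\mu$ is at least a positive constant times*

(i) $n^{-2/(d+1)}$ *over $\mathcal S(\Lambda)$;*

(ii) $n^{-1/d}$ *if $\int|H|\,d\sigma$ is replaced in (1) by $\int|H|^\alpha d\sigma$ with $0<\alpha<1$, even if $\partial S$ is required to be smooth with $H\ge0$;*

(iii) $n^{-1/(d-1)}$ *if $d\ge4$ and the second condition in (1) is dropped.*

**Remark 2.** We do not know whether the logarithms in Theorems 1 and 2 are necessary, or whether the second condition in (1) is needed for $d\le3$. We do not claim that (5) can be minimized in polynomial time. Unlike [16], we assume that $f$ is bounded above, and we give no Hausdorff bound. No uniform Hausdorff bound is possible, because a distant tiny ball can be added to a set at bounded cost in (1).

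## 5. Proofs

**Proof.** (Proposition 1) For the last assertion, join the two surfaces. In case (b), $e^{Ar}r^{-m}\sigma(B(z,r))$ is nondecreasing by (3), which gives (1). In case (c), use Simon's inequality $\sigma(B(z,r))\le Cr^2\int H^2d\sigma$ [19, Section 1] and the Cauchy–Schwarz inequality.

For (a), note that the cube is a limit of smooth convex bodies, which satisfy (1) uniformly. The set $S$ is a limit of sets obtained by removing finitely many $r$-balls from the cube. Split these balls into $C(d,r)$ groups, the centres in each group lying within $r/2$ of one point. It suffices to treat one group, normalized so that $r=1$ and the centres satisfy $|z_i|\le1/2$.

Put $F(z)=\min_i|z-z_i|^2-1$. Then $F-|z|^2$ is concave and $z\cdot\nabla F\ge F+3/4$. For a fine mollification $\tilde F$, the set $W=\{\tilde F<0\}\subset B(0,2)$ approximates the union of the balls. Its boundary is smooth, with $H\le C$ and $z\cdot\nu\ge c>0$. The divergence theorem for the field $z$ on $W\cap B(z_0,t)$ bounds the area in $B(z_0,t)$ by $Ct^m$. Minkowski's formula $\int H\,z\cdot\nu\,d\sigma=m\sigma(\partial W)\ge0$ then bounds the integral of the negative part of $H$. $\square$

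**Proof.** (Theorem 1) We may assume that $S\in\mathcal S_0(\Lambda)$, and we fix a surface as in (1). Constants $C,c$ depend only on $d$ and $\Lambda$. Put
$$\gamma=\frac1{d+1},\qquad p=1-2\gamma,\qquad q=1-\gamma,\qquad s=dp=m-p=m-1+2\gamma.$$
Let $10Z$ be the tenfold dilate of a cylinder about its centre. The *load* of $Z$ is
$$E(Z)=\frac1{\rho^m\eta^2}\int_{10Z}|\nu\wedge e|^2d\sigma+\frac{\kappa(B(z,20\rho))}{\rho^{m-1}\eta}.$$
The *colour* of a point is the value of $1_S$ there. A *refinement* of a set $T$ consists of finitely many coloured cylinders, called *pieces*, and countably many sets, called *children*. We require that, outside the children and a null set, the pieces cover $T$ and every point of a piece has the colour of that piece. Children are cylinders unless stated otherwise, and their parameters carry primes.

The plan is to refine $[0,1]^d$ repeatedly. Lemma 1 shows that the tangent planes are nearly parallel in most small cubes, and Lemma 2 handles cylinders containing little area. The main step is Proposition 2, which replaces a thin cylinder by much thinner ones. There we do not try to separate the layers of $\Sigma$, which may be joined by necks. We work instead with quantiles of the area along vertical lines, whose Laplacians turn out to be integrable.

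The bilinear estimates in Lemmas 1 and 3 are in the spirit of compensated compactness (Tartar [21]). The linearization at small tilt goes back to De Giorgi and Allard [2], and the stopping rule to Birman and Solomjak [5].

**Lemma 1.** *For every $\epsilon>0$,*
$$\iint_{|z-z'|\le\epsilon}|\nu(z)\wedge\nu(z')|^2\,d\sigma\,d\sigma\le C\epsilon^d\log(2+1/\epsilon).$$

**Proof.** Let $J$ be a standard even mollifier at scale $\epsilon$, with $J\ge c\epsilon^{-d}$ on $B(0,\epsilon)$. Put $\sigma_*=J*\sigma$ and $M=J*(\nu\otimes\nu\,\sigma)$. Let $\Phi$ be the Newtonian potential with $\Delta\Phi=\sigma_*$. Then $\int|D^2\Phi|^2=\int\sigma_*^2$, and (1) gives
$$|\nabla\Phi(z)|\le C\int(\epsilon+|z-z'|)^{-m}d\sigma(z')\le C\log(2+1/\epsilon).$$
Applying (2) to $J*\nabla\Phi$, we obtain
$$\tfrac12\int(\sigma_*^2-|M|^2)\le\int(\sigma_*^2-M:D^2\Phi)\le\Lambda\|\nabla\Phi\|_\infty.$$
The first integral equals $\iint (J*J)(z-z')|\nu(z)\wedge\nu(z')|^2d\sigma\,d\sigma$. $\square$

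**Lemma 2.** *There is $c_0>0$ such that, if $\sigma(10Z)\le c_0\rho^m$ and $E(Z)\le c_0$, then $Z$ has a refinement whose only piece is $Z$. The children have load at most $C$ and satisfy*
$$\rho'\le\rho/2,\qquad\eta'\ge\eta,\qquad\sum\rho'^s\eta'\le C\rho^s\eta\,E(Z)^{1+\gamma/m}.$$

**Proof.** Normalize $Z=\{(x,t):|x|\le1,\ |t|\le\eta\}$. The measure
$$\Xi=\eta^{-1}|\nu\wedge e|^2\sigma|_{10Z}+\kappa|_{B(0,20)}$$
has mass $\eta E(Z)$. Put $\eta_r=\min(1,\eta/r)$. We fix a small $\epsilon$ and then a much smaller $c_0$. Call $z\in Z$ *exceptional* if $\Xi(B(z,r))>\epsilon r^{m-1+\gamma}\eta_r$ for some $r\le3$, and let $r_z$ be the supremum of such $r$. The non-strict inequality holds at $r_z$, so $r_z\le(3E(Z)/\epsilon)^{1/m}<10^{-3}$.

By Vitali's lemma there are disjoint balls $B(z_i,r_{z_i})$ whose fivefold dilates cover the exceptional points. To each we assign a child with axis $e$, radius $r=5r_{z_i}$ and aspect $\eta_r$. Its centre is $z_i$ if $r\le\eta$, and the projection of $z_i$ on $\{t=0\}$ otherwise. It contains $Z\cap B(z_i,r)$. Its load is bounded because $\Xi(B(z_i,21r))\le C\epsilon r^{m-1+\gamma}\eta_r$; when $\eta_r=1$, use (1) for the tilt term. The required sum follows from $r^s\eta_r\le Cr^\gamma\,\Xi(B(z_i,r_{z_i}))$.

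Now let $z=(x_0,t_0)\in Z\setminus\Sigma$ be nonexceptional. By Cauchy–Schwarz,
$$\int_{B(z,r)\cap10Z}|\nu\wedge e|\,d\sigma\le C\sqrt\epsilon\,\eta\,r^{m-1+\gamma/2}\qquad(\eta\le r\le3).$$
Use (3) with a cutoff $\psi(t)$ equal to $1$ for $|t|\le5\eta$ and to $0$ for $|t|\ge10\eta$. Its gradient vanishes on $B(z,\eta)$, so
$$\int_{B(z,r)}\psi\,d\sigma\le C(c_0+\sqrt\epsilon)r^m\qquad(r\le3).$$
For $r\le2$, let $\vartheta(r)$ be the proportion of $W_r=\{|x-x_0|\le r,\ |t-t_0|\le\min(r,2\eta)\}$ occupied by $S$. The Poincaré inequality, rescaled to $W_r$, and (4) give
$$\vartheta(1-\vartheta)\le\frac{C\sigma(W_r)}{r^m}+\frac{Cr^{1-m}}{\min(r,\eta)}\int_{W_r}|\nu\wedge e|\,d\sigma\le C(c_0+\sqrt\epsilon).$$
Since $\vartheta$ is continuous and $\vartheta(0+)=1_S(z)$, the value $\vartheta(2)$ is close to $1_S(z)$. But $W_2\supset Z$ and $\mu(W_2)=2^d\mu(Z)$. Hence $z$ has the majority colour of $Z$, which we give to the piece. $\square$

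**Proposition 2.** *Let $\beta=1/(4m+11)$. There are $\Gamma\ge1$, $\theta_0\in(0,1/4)$ and $C_0$, with $\Gamma$ at least the load bound of Lemma 2, for which the following holds. If $E(Z)\le\Gamma$ and $\eta^\beta\le\theta\le\theta_0$, then $Z$ has a refinement with at most $C_0\theta^{-m}\log(1/\theta)$ pieces. Pieces and children have radius at most $2\theta\rho$. The children have load at most $\Gamma$, and*
$$\eta'\ge\theta\eta,\qquad\sum\rho'^s\eta'^q\le C_0\rho^s\theta^{-p}(\theta\eta)^q.\tag{6}$$

**Proof.** (Proposition 2) In this proof $C,c$ do not depend on $\Gamma$, while $C_\Gamma$ and $\theta_0$ may. Normalize $Z$ as in Lemma 2, and write $t=\eta y$ and $\nu=(\nu',\nu_d)$. Balls and tangential derivatives refer to the original coordinates. The operators $\nabla$, $\operatorname{div}$ and $\Delta$ act on $x$.

*Step 1: smoothing.* Let $h=\theta^2$, $R=\theta^4$ and $J(x,y)=R^{-m}h^{-1}J_1(x/R)J_2(y/h)$. Here $J_1,J_2$ are smooth even probability densities supported in the unit balls, with $J_1\ge c$ for $|x|\le1/2$. Regarding all measures as measures in $(x,y)$, put
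$$\sigma_*=J*\sigma,\quad j=J*(-\eta^{-1}\nu_d\nu'\sigma),\quad\xi=J*(\eta^{-2}|\nu'|^2\sigma),\quad\lambda=J*(\eta^{-1}\kappa|_{B(0,20)}).$$
We work in $\{|x|,|y|\le9\}$, where $\iint(\xi+\lambda)\le\Gamma$. By Cauchy–Schwarz, and by (1) with $\eta\le R$,
$$D:=\sigma_*\xi-|j|^2\ge0,\qquad\int_{-9}^9\sigma_*\,dy\le C.\tag{7}$$
For a function $\varphi(x,y)$, the horizontal and vertical parts of $\nabla^\Sigma\varphi$ are
$$\nabla\varphi-\nu'(\nu'\cdot\nabla\varphi)-\eta^{-1}\nu_d\nu'\partial_y\varphi\quad\text{and}\quad-\nu_d\nu'\cdot\nabla\varphi+\eta^{-1}|\nu'|^2\partial_y\varphi.$$
Apply (2) to constant vectors multiplied by translates of $J$ and of its derivatives. We get
$$|\operatorname{div}j+\partial_y\xi|\le\lambda,\qquad\nabla\sigma_*+\partial_yj=\mathbf r,\tag{8}$$
where $|\mathbf r|+|\nabla\mathbf r|\le C\Gamma\eta R^{-m-2}h^{-1}\le C\Gamma\theta\le1$.

*Step 2: quantiles.* A bar denotes the average over $|y|\le1$. Let $A_0$ and $\mathbf r_1$ be the primitives in $y$ of $\sigma_*$ and $\mathbf r$ with zero average. Then $|A_0|\le C$ and $\nabla A_0=-j+\bar j+\mathbf r_1$. Solve $\Delta v=\operatorname{div}\bar j$ in $\{|x|<9\}$ with zero boundary values, and put $A=A_0-v$. Then
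$$\partial_yA=\sigma_*,\qquad\nabla A=u-j,\qquad u:=\bar j-\nabla v+\mathbf r_1,\qquad|\operatorname{div}u|\le C.$$

A constant $\omega=\omega(d)>0$ will be fixed in Step 3. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $\chi_k(A)=\chi(A/\omega-k)$ for $k\in\mathbb Z$. Take an even smooth cutoff $\zeta$, equal to $1$ on $[-5,5]$ and supported in $(-6,6)$. For $|x|\le8$ define
$$U_k(x)=\int\zeta(y)\big(\chi_k(A(x,y))-\tfrac12\big)dy.$$
Then $U_k\le U_{k+1}$, and all but finitely many $U_k$ are constant. Since $A$ is nondecreasing in $y$, for $|y|\le5$ we have
$$A(x,y)\le k\omega\Rightarrow U_k(x)\ge y,\qquad A(x,y)\ge(k+1)\omega\Rightarrow U_k(x)\le y.\tag{9}$$

**Lemma 3.** *Let $Q(x)=1+|\nabla v|^2+\int_{-8}^8(\xi+D)\,dy+\int_{\mathbb R}\lambda\,dy$. Then*
$$\int_{|x|\le8}Q\le C_\Gamma,\qquad\sum_k|\nabla U_k|\le C\sqrt Q,\qquad\sum_k|\Delta U_k|\le CQ.$$

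**Proof.** By (7), $(\int|j|\,dy)^2\le C\int\xi\,dy$ on any subinterval of $[-9,9]$. Hence $\int|\nabla v|^2\le\int|\bar j|^2\le C_\Gamma$, and
$$|u|+\int_{-8}^8|j|\,dy\le C\sqrt Q.\tag{10}$$
Test the first relation in (8) with $\varphi A_0$, where $\varphi$ is a cutoff equal to $1$ on $\{|x|,|y|\le8\}$. Because
$$j\cdot\nabla A_0+\xi\,\partial_yA_0=D+j\cdot(\bar j+\mathbf r_1),$$
we obtain $\iint\varphi D\le C_\Gamma$. This proves the first bound. The second follows from (10), since at any point the derivatives of at most one $\chi_k$ are nonzero.

For the third, $\Delta A=\partial_y\xi+O(1+\lambda)$. An integration by parts in $y$ gives
$$\Delta U_k=\int\Big[\zeta\chi_k''(A)\,(|\nabla A|^2-\sigma_*\xi)-\zeta'\chi_k'(A)\,\xi+\zeta\chi_k'(A)\,O(1+\lambda)\Big]dy.$$
Now use $|\nabla A|^2-\sigma_*\xi=|u|^2-2j\cdot u-D$ and (10). $\square$

*Step 3: local errors.* Take a maximal $\theta$-separated set of points $x_P$ in $\{|x|\le1\}$. Let $P_T$ be the disc of radius $T\theta$ about $x_P$, and let $P_*=P_{10^6}$. Let $L=(L_k)$ be a best affine approximation of $U=(U_k)$ in $L^1(P_*)$, with the Euclidean norm in the index $k$. We claim that
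$$\sum_P\theta^m\Big(\theta^{-m-2}\int_{P_*}|U-L|\Big)^q\le C_\Gamma.\tag{11}$$

Subtract from $U$ its mean over $\{|x|\le4\}$, and multiply by a cutoff supported there and equal to $1$ for $|x|\le3$. The result is the Newtonian potential of a function $F$ with $\|F\|_1\le C_\Gamma$. Let $\mathcal MF$ be the Hardy–Littlewood maximal function. Let $\mathcal TF$ be the maximal truncated singular integral whose kernel is the Hessian of the Newtonian kernel. Both operators are of weak type $(1,1)$ for Hilbert-valued functions [20, Chapters I and II].

Given $x_0\in P_1$, split $F$ at distance $4\cdot10^6\theta$ from $x_0$. The potential of the near part is within $C\theta^{m+2}\mathcal MF(x_0)$ of a constant in $L^1(P_*)$. The potential of the far part has Hessian at most $C(\mathcal TF+\mathcal MF)(x_0)$ on $P_*$. So the bracket in (11) is at most $C\inf_{P_1}(\mathcal TF+\mathcal MF)$. Since $q<1$, the weak type bounds give (11).

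Call a point $z=(x,y)\in\Sigma$ with $|x|\le2$, $|y|\le3$ *heavy* if $\sigma\{|x'-x|\le R/4,\ |y'-y|\le h\}$ is at least half the volume of an $m$-disc of radius $R/4$. Otherwise call it *stray*. The measure $\Omega=(\kappa+(h\eta)^{-1}|\nu'|\sigma)|_{10Z}$ has mass at most $C_\Gamma/h$. At a stray point, (3) with $\psi=(1-|y'-y|/h)_+$ and $r\to0$ gives
$$\int_0^Rt^{-m}\Omega(B(z,t))\,dt\ge c.$$
Integrating in $z$ and using (1), we see that the stray points have area at most $C_\Gamma R/h=C_\Gamma\theta^2$.

If $z$ is heavy and $|x'-x|\le R/4$, then $A(x',y+2h)-A(x',y-2h)$ is at least a dimensional constant, which we call $4\omega$. By (9) there is then an index $k$ such that
$$|U_i(x')-y|\le2h\qquad(i=k-1,k,k+1).\tag{12}$$

Define
$$w=w_P=\theta^2+\theta^{-m}\Big(\int_{P_*}(|U-L|+\theta^2Q)\,dx+\sigma(\text{stray points over }P_*)\Big).$$
By (11) and Hölder's inequality,
$$\sum_P\theta^m(w_P/\theta^2)^q\le C_\Gamma.\tag{13}$$
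In particular, $\eta(1+w)/\theta$ is as small as we wish when $\theta_0$ is small. Put $\eta_P=\eta w/\theta\ge\theta\eta$. We will prove the following.

> **Claim.** The column $P_1\times\{|y|\le1\}$ has a refinement with at most $C\log(1/\theta)$ pieces. All radii are at most $2\theta$. The children have load at most $C$ and satisfy $\eta'\ge\eta_P$ and $\sum\rho'^s\eta'\le C\theta^s\eta_P$.

The claim gives $\sum\rho'^s\eta'^q\le C\theta^s\eta_P^q$ for each column, so (6) follows from (13). Its load bound does not depend on $\Gamma$, and thus determines $\Gamma$.

*Step 4: slabs.* Fix $P$. For an affine function $\ell$ with $\eta|\nabla\ell|\le1/10$ and $|\ell|\le5$ on $P_*$, put
$$F=y-\ell(x),\qquad\mathcal E_\ell=|\nabla^\Sigma F|^2\sigma.$$
By the definition of $Q$,
$$\mathcal E_0(P_{1000}\times[-7,7])+\eta^{-1}\kappa\big(B(0,20)\cap\{x\in P_{1000}\}\big)\le w\theta^{m-2}.\tag{14}$$

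Suppose that $|g_0|\le1$ and $\eta g\le\theta/10$. The slab $\{x\in P_1,\ |F-g_0|\le g\}$ lies in a concentric cylinder $Z'$ with axis normal to the level sets of $F$, radius $2\theta$ and aspect $\eta g/(2\theta)$. We call $Z'$ the *cylinder of the slab*. Its dilate $10Z'$ lies in $W=\{x\in P_{50},\ |F-g_0|\le11g\}$, and by (14)
$$E(Z')\le C\theta^{2-m}g^{-2}\mathcal E_\ell(W)+Cw/g.\tag{15}$$

Next let $0\le\psi\le1$ be Lipschitz and supported in $[0,\bar g]$, with $\psi'\ne0$ almost everywhere on that interval and $\eta\bar g\le\theta$. Let $\varphi(x)$ be a cutoff between $P_{50}$ and $P_{100}$. Apply (2) to $\varphi^2\psi(F)$ times the full gradient of $F$, which is a constant vector of length at most $2/\eta$. The cross term is at most
$$\tfrac12\varphi^2|\psi'||\nabla^\Sigma F|^2+2|\nabla\varphi|^2\psi^2/|\psi'|.$$
Using (14), we obtain the Caccioppoli inequality
$$\int_{x\in P_{50}}(\psi')_-\,d\mathcal E_\ell\le3\int_{x\in P_{100}}(\psi')_+\,d\mathcal E_\ell+\frac C{\theta^2}\int_{x\in P_{100}}\frac{\psi^2}{|\psi'|}\,d\sigma+Cw\theta^{m-2}.\tag{16}$$
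Here $\psi,\psi'$ are evaluated at $F$, and the integrals are over $0<F<\bar g$. The same holds with $-F$ in place of $F$.

Let $c_1$ be a small constant, chosen after the constants $C_1,C_2,C_3$ below. Suppose first that $w>c_1$. Take $\ell=0$ and $g=2(1+w)$. Let $\psi$ rise linearly to $1$ on $[0,1]$ and fall linearly to $0$ on $[1,11g]$. Then (1), (14) and (16) give
$$\mathcal E_0\{x\in P_{50},\ |y|\le11g\}\le Cg^2\theta^{m-2}.$$
By (15), the claim holds with no pieces and one child, the cylinder of the slab $|y|\le g$.

From now on $w\le c_1$.

*Step 5: sheets.* Lemma 3 and the Poincaré inequality give
$$\theta|\nabla L_k|\le C\sqrt w,\tag{17}$$
so each $L_k$ oscillates by at most $10^{-3}$ on $P_*$. Every difference $\ell=L_k-L_{k'}$ satisfies
$$|\ell(x')-\ell(x)|\le|\ell(x)|/100+Cw\qquad(x,x'\in P_{1000}).\tag{18}$$
Indeed, let $T=10^6\theta|\nabla\ell|$. If $T>4|\ell(x_P)|$, then $\ell\ge T/4$ on a fixed proportion of $P_*$, and $\ell\le-T/4$ on another. Since $U_k-U_{k'}$ does not change sign, this forces $T\le Cw$. So $T\le4|\ell(x_P)|+Cw$ in every case, which gives (18).

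Put $t_k=w+|L_{k+1}-L_k|(x_P)+|L_k-L_{k-1}|(x_P)$. Call $L_k$ a *sheet* if $|L_k(x_P)|\le4$ and $t_k\le C_1w$. Let $\delta(x,y)$ be the minimum of $1$ and of the numbers $|y-\ell(x)|$, as $\ell$ ranges over the sheets.

**Lemma 4.** *For a suitable $C_1$ there are at most $C$ sheets, and*
$$\int_{P_{100}\times[-2,2]}\delta\,d\sigma\le Cw\theta^m.$$

**Proof.** We have $|U-L|\le Cw$ on a set $\mathcal G$ occupying at least half of $P_1$. Suppose that $|L_k(x_P)|\le4$ and $t_k\le c$. For $x\in\mathcal G$, (9) and (18) give
$$A(x,L_k(x)-Ct_k)<k\omega,\qquad A(x,L_k(x)+Ct_k)>(k+1)\omega.\tag{19}$$
The total increase of $A(x,\cdot)$ is bounded by (7), so the number of sheets is bounded. The smoothing moves $y-L_k$ by at most $h+R|\nabla L_k|\le2w$. Integrating (19) over $\mathcal G$ therefore gives
$$\sigma\{x\in P_2,\ |y-L_k(x)|\le Ct_k\}\ge c\theta^m.\tag{20}$$

For a heavy point $z=(x,y)$ over $P_{100}$, let $w(z)$ be $w$ plus the mean of $|U-L|$ over $\{|x'-x|\le R/4\}$. By (1) and Fubini's theorem, $\int w(z)\,d\sigma\le Cw\theta^m$. Apply (12) at a point $x'$ where $|U-L|\le w(z)$. With (17) and (18), this yields an index $k=k(z)$ such that
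$$|y-L_k(x)|+t_k\le Cw(z).$$

Suppose that $|y|\le2$ and that $w(z)$ is below a small constant. Then (20) applies to $k$, and the set in (20) lies in $\{|y|\le3\}$. Its stray points have area at most $c_1\theta^m$. By Markov's inequality it contains a heavy point $z'$ with $w(z')\le Cw$. For $C_1$ large, $L_{k(z')}$ is a sheet. It is within $Cw(z)$ of $L_k$ at the abscissa of $z'$, and hence on $P_{100}$ by (18). Thus $\delta(z)\le Cw(z)$.

This last inequality is trivial when $w(z)$ is not small. Stray points contribute at most $w\theta^m$ to the integral. $\square$

**Lemma 5.** *If $\ell=L_k$ is a sheet and $w\le g\le1/10$, then*
$$\mathcal E_\ell\{x\in P_{100},\ |F|\le g\}\le Cg^2\theta^{m-2}.$$

**Proof.** Put $\mathbf a=\nabla\ell$ and $\xi_{\mathbf a}=\xi-2j\cdot\mathbf a+\sigma_*|\mathbf a|^2$. Expanding $|\nabla^\Sigma F|^2$ shows that $J*\mathcal E_\ell\le\xi_{\mathbf a}$. So it suffices to bound the integral of $\xi_{\mathbf a}$ over $\{x\in P_{101},\ |F|\le3g\}$. The field $Y=(j-\sigma_*\mathbf a,\ \xi-j\cdot\mathbf a)$ satisfies
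$$|\operatorname{div}_{x,y}Y|\le\lambda+|\mathbf a|,\qquad Y\cdot\nabla_{x,y}F=\xi_{\mathbf a},\qquad Y\cdot\nabla_{x,y}A=D+(j-\sigma_*\mathbf a)\cdot u.$$

Test the first relation with $\varphi(x)\psi(F)\zeta_1(y)\chi_k(A)$, where:

- $\varphi$ is a smooth cutoff between $P_{101}$ and $P_{200}$;
- $\psi$ is $0$ below $-3g$, is $1$ above $3g$, and is linear in between;
- $\zeta_1$ is a smooth cutoff, equal to $1$ below $4.5$ and to $0$ above $5$.

By (10) and (17), the terms containing $\operatorname{div}_{x,y}Y$, $\zeta_1'$ or $\chi_k'$ are at most $C\int_{P_*}(Q+|\mathbf a|^2)\le Cw\theta^{m-2}$. Hence
$$\frac1{6g}\iint_{|F|\le3g}\varphi\chi_k(A)\xi_{\mathbf a}\le Cw\theta^{m-2}+|I|,\qquad I=\iint\psi\zeta_1\chi_k(A)(j-\sigma_*\mathbf a)\cdot\nabla\varphi.$$

Let $\Theta(A)=\int_A^\infty\chi_k$ and $\partial=\nabla+\mathbf a\,\partial_y$. Then $\partial F=0$ and
$$\chi_k(A)(j-\sigma_*\mathbf a)=\chi_k(A)u+\partial[\Theta(A)].$$
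Integrating by parts and using $|\mathbf a|\le1/\theta$, we get
$$|I|\le C\int_{P_{200}}l(x)\Big(\theta^{-1}\sqrt Q+\theta^{-2}\sup_{|y|\le5}\Theta(A)\Big)dx,$$
where $l(x)$ is the length of $\{y\in[\ell(x)-3g,5]:A<(k+1)\omega\}$. By (9), $l\le\min(10,(U_{k+1}-\ell+3g)_+)$. Since $\ell$ is a sheet, (18) gives $\int_{P_{200}}(l+l^2)\le Cg\theta^m$.

Also $\Theta(A)\le C+|v+k\omega|$, and $|v+k\omega|\le C$ on $\mathcal G$ by (19). The Poincaré inequality gives
$$\int_{P_{200}}(|v+k\omega|-C)_+^2\le C\theta^2\int_{P_*}Q\le Cw\theta^m.$$
By Cauchy–Schwarz, $|I|\le Cg\theta^{m-2}$.

This bounds the integral of $\chi_k(A)\xi_{\mathbf a}$. The integral of $(1-\chi_k(A))\xi_{\mathbf a}$ is bounded in the same way, with the vertical direction reversed and $U_{k-1}$ in place of $U_{k+1}$. $\square$

*Step 6: proof of the claim.* For each sheet $\ell$, take as a child the cylinder of the slab $|F|\le C_2w$, where $C_2\ge100$ is a large constant. By (15) and Lemmas 4 and 5, these children meet the requirements of the claim. It remains to cover the points $z=(x,y)$ of the column with $g:=\delta(z)>C_2w$.

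Suppose that $g\le1/2$. Let $\ell$ be a nearest sheet and assume, by symmetry, that $F(z)=g$. For any other sheet $\ell'$, the value $(\ell'-\ell)(x)$ is at most $0$ or at least $2g$. By (18) there is $C_3\ge1$ such that, if $C_2\ge100C_3$, then on $P_{100}$ either $\ell'-\ell\le C_3w$ or $\ell'-\ell\ge1.9g$. Put $g_1=2C_3w$ and $\bar g=1.5g$. On $\{x\in P_{100},\ g_1\le F\le\bar g\}$ we then have $|y|\le2$ and $\delta\ge F/4$.

Let $\alpha=\gamma/(3m)$. In (16), let $\psi$ rise linearly to $1$ on $[0,g_1]$, and put
$$\psi(F)=\frac{F^{-\alpha}-\bar g^{-\alpha}}{g_1^{-\alpha}-\bar g^{-\alpha}}\qquad(g_1\le F\le\bar g).$$
Then $\psi^2/|\psi'|\le C\max(g_1,F)$. By Lemmas 4 and 5, the right side of (16) is at most $Cw\theta^{m-2}$. Hence
$$\mathcal E_\ell\{x\in P_{50},\ |F-g|\le g/4\}\le Cg^2(w/g)^{1-\alpha}\theta^{m-2}.$$
By (15) and Lemma 4, the cylinder $Z'$ of the slab $|F-g|\le g/50$ satisfies
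$$E(Z')\le C(w/g)^{1-\alpha},\qquad\sigma(10Z')\le C(w/g)\theta^m.$$
For $C_2$ large, Lemma 2 applies to $Z'$. Its children have $\eta'\ge\eta_P$, and
$$\sum\rho'^s\eta'\le C\theta^s\eta_P\,(w/g)^{(1-\alpha)(1+3\alpha)-1}\le C\theta^s\eta_P\,(w/g)^\alpha.$$
For each sheet and each side, one such slab covers all the points whose $g$ lies in a given interval $[1.01^i,1.01^{i+1})$. So $C\log(1/\theta)$ pieces suffice, and the last bounds sum to at most $C\theta^s\eta_P$.

If $g>1/2$, use the horizontal slab of half-height $1/50$ centred at the height of $z$. We have $\delta\ge1/4$ on the tenfold dilate of its cylinder $Z'$. Thus $\sigma(10Z')\le Cw\theta^m$ by Lemma 4, and $E(Z')\le Cw$ by (14) and (15). Lemma 2 gives children with $\eta'\ge\eta_P$ and $\sum\rho'^s\eta'\le C\theta^s\eta_P$. A bounded number of these slabs suffices. The claim and Proposition 2 are proved. $\square$

We can now complete the proof of Theorem 1. Constants $K,c_*,\eta_0,\epsilon_0$ will be chosen in this order.

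*Good and bad cubes.* A dyadic cube with centre $z$ and side $\rho\le1$ is *good* if, for $B=B(z,30d\rho)$ and some unit vector $e$,
$$\int_B|\nu\wedge e|^2d\sigma\le\epsilon_0\rho^m,\qquad\kappa(B)\le\epsilon_0\rho^{m-1}.$$
Otherwise it is *bad*. If the first inequality fails for every $e$, then $\sigma(B)>\epsilon_0\rho^m$, and the integral of $|\nu(z')\wedge\nu(z'')|^2$ over $B\times B$ exceeds $\epsilon_0^2\rho^{2m}$. By Lemma 1 and (1), there are at most $C\epsilon_0^{-2}\rho^{1-m}\log(2/\rho)$ bad cubes of side $\rho$. Since $s>m-1$,
$$\sum_{\text{bad cubes}}\rho^s\le C\epsilon_0^{-2}.\tag{21}$$

*The construction.* An *item* is a cube or a cylinder. Put $V=\rho^d$ for a cube and $V=\rho^d\eta$ for a cylinder. Starting from $[0,1]^d$, we refine every item with $V>\tau$ by the rules below. Items with $V\le\tau$ are *leaves*. A bad cube that arises several times is refined only once.

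1. A bad cube has no pieces. Its children are its $2^d$ dyadic subcubes.
2. A good cube is covered by a stack of at most $C/\eta_0$ cylinders with axis $e$, radius $d\rho$ and aspect $\eta_0$. Their loads are at most $C\epsilon_0/\eta_0^2$. By (1), at most $C$ of them have $\sigma(10Z)>c_0(d\rho)^m$, and these become children. The others are refined by Lemma 2, which gives further children with $\sum\rho'^s\le C\epsilon_0\eta_0^{-3}\rho^s$.
3. A cylinder with $\eta>\eta_0$ has no pieces. Its children are at most $C$ dyadic cubes that cover it, with side in $(\rho/(8d),\rho/(4d)]$.
4. A cylinder with $\eta\le\eta_0$ is refined by Proposition 2 with $\theta=\max\{\eta^\beta,\ c_*(\tau/V)^\gamma\}$.

Every cylinder that arises has load at most $\Gamma$. So rule 4 is legitimate provided that $c_*\le\theta_0$ and $\eta_0^\beta\le\theta_0$.

*A decreasing potential.* Let $\phi(\eta)=\eta^p\log^{-K}(3/\eta)$, which is increasing and at most $1$. For items of types 1 to 4 put, respectively,
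$$\Psi=0,\qquad C_4\rho^s\phi(\eta_0),\qquad C_5\rho^s\phi(\eta),\qquad\rho^s\phi(\eta).$$
We show that, for items of types 2, 3 and 4,
$$\sum_{\text{children with }V'>\tau}\Psi'\le\Psi/2.\tag{22}$$
For types 2 and 3 this holds if $C_4$ and then $C_5\ge1$ are large, independently of $K$ and $\eta_0$, and if $\epsilon_0$ is finally taken small.

For type 4, recall that $q=p+\gamma$. From (6) and $\rho'\le2\theta\rho$ we get
$$\sum_{\eta'\ge t}V'^p\le C_0(\theta\eta/t)^\gamma V^p\quad(t\ge\theta\eta),\qquad\sum V'^q\le2C_0\theta V^q.\tag{23}$$

Suppose that $\theta=\eta^\beta$. The children with $\eta'\le\eta^{1+\beta/2}$ contribute at most $C_0(1+\beta/4)^{-K}\Psi$. We choose $K$ to make this at most $\Psi/4$. The other children contribute at most $C_5C_0\eta^{\beta\gamma/2}V^p$.

Suppose that $\theta=c_*(\tau/V)^\gamma$. Then
$$\sum_{V'>\tau}V'^p\le\tau^{-\gamma}\sum V'^q\le2C_0c_*V^p.$$
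So the children with $V'>\tau$ and $\eta'\le\sqrt\eta$ contribute at most $2^{K+1}C_5C_0c_*\Psi$. We choose $c_*$ to make this at most $\Psi/4$. The children with $\eta'>\sqrt\eta$ contribute at most $C_5C_0\eta^{\gamma/2}V^p$.

In both cases the second contribution is at most $\Psi/4$ when $\eta_0$ is small. This proves (22).

*Counting.* Every refined item that is not a bad cube is reached, without passing through a bad cube, from $[0,1]^d$ or from a child of a bad cube. By (21) and (22), the sum of $\Psi$ over the refined items is at most $C$. A refined cylinder has $\eta\ge c\tau$. Therefore
$$\sum_{\text{refined items}}V^p\le C\log^K(1/\tau),$$
and in particular there are finitely many refined items.

Each of them has at most $C(V/\tau)^p\log(1/\tau)$ pieces, because $m\gamma=p$. Each also satisfies $\sum V'^p\le CV^p$, by (23) for type 4 and directly for the other types. So the leaves among its children have total volume at most $C\tau^{1-p}V^p$. Altogether there are at most $C\tau^{-p}\log^{K+1}(1/\tau)$ pieces, and the leaves have total volume at most $C\tau^{1-p}\log^K(1/\tau)$.

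*The list.* Define the size of a cylinder as its radius, and that of a cube as $2d$ times its side. Children are strictly smaller than their parent. Order the refined items by decreasing size, and list their pieces in that order.

Take a point of $[0,1]^d$ outside the leaves and the exceptional null sets. Consider the last refined item that contains it or has a piece containing it. The point lies in no child of this item. It therefore lies in one of the item's pieces, and every such piece has its colour. No later piece contains it, so the list colours it correctly.

This proves the first assertion, after enlarging $K$. For the entropy bound, take $\tau=1/n$ and replace each cylinder by a member of $\mathcal D_n$. The represented set changes by volume at most $Nn^{-2}$, and there are at most $n^{CN}$ lists of length at most $N$. Choose the least $n\ge2$ for which the error bound is at most $\epsilon/2$, and enlarge $K$ again. $\square$

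**Proof.** (Theorem 2) We may assume that $n$ is large. Let $P$ be the law of $X_1$ and let $Y(G)=\#\{i:X_i\notin G\}$. Then
$$\mathbb Ee^{-Y(G)}\le e^{-nP(G^c)/2},\qquad\mathbb Ee^{Y(G)}\le e^{2nP(G^c)}.$$
The sum of $e^{-N(\log n)^2}$ over all lists from $\mathcal D_n$ is at most $2$. Theorem 1 with $\tau=1/n$ provides one such list, of length $N_*$ and representing $G_*$, with
$$N_*+n\,d_\mu(S,G_*)\le Cn^p(\log n)^K.$$
By Markov's inequality, with probability at least $1-3e^{-t}$ we have both
$$Y(G)+N(\log n)^2\ge\tfrac12an\,\mu(S\setminus G)-t\quad\text{for every list},$$
and $Y(G_*)\le2bn\,d_\mu(S,G_*)+t$. On this event, comparing the values of (5) at $\widehat S_n$ and $G_*$ gives
$$\frac{an}2\mu(S\setminus\widehat S_n)+\frac n{\log n}\big(\mu(\widehat S_n\setminus S)-\mu(S\setminus\widehat S_n)\big)\le Cn^p(\log n)^{K+2}+2t.$$
When $\log n\ge4/a$, the left side is at least $n\,d_\mu(S,\widehat S_n)/\log n$. Since $1-p=2/(d+1)$, integration in $t$ gives the bound in expectation. The choice $t=2\log n$ and the Borel–Cantelli lemma give the almost sure bound. $\square$

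**Proof.** (Theorem 3) Take disjoint sets $S_0,A_1,\dots,A_J$, where $\mu(S_0)\ge v_0$ and the $A_i$ have a common volume $v\in[c/n,1/n]$. Consider the $2^J$ sets obtained by adding some of the $A_i$ to $S_0$. If two of them differ by one $A_i$, the total variation distance between the laws of the samples is at most $1-e^{-1/v_0}$. Assouad's lemma [22, Section 2.7] then bounds the minimax risk below by $cJv$.

(i) Let the $A_i$ be $J\asymp n^{(d-1)/(d+1)}$ disjoint caps of a ball, and let $S_0$ be the rest of the ball. All the resulting sets are convex.

(ii) Let $S_0$ be a ball. Let the $A_i$ be $J\asymp n^{(d-1)/d}$ separated cubes of side $\asymp n^{-1/d}$, centred on a regular grid in one hyperplane. The area conditions hold. Round the cubes to smooth convex bodies. Their total mean curvature stays bounded as the area of the curved part tends to zero. By Hölder's inequality, $\int|H|^\alpha d\sigma$ over the rounded cubes can be made arbitrarily small.

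(iii) Let $S_0$ be a ball, $R=n^{-1/(d(d-1))}$ and $k=\lceil R^{2-d}\rceil$. Let the $A_i$ be the $k^d$ equal cells of a cube of side $R$, so that $Jv=R^d=n^{-1/(d-1)}$. Every union of cells is a Boolean combination of $dk$ slabs of this cube. Each slab is a limit of smooth convex bodies with area $O(R^{d-1})$ and total mean curvature $O(R^{d-2})$. As $kR^{d-2}\le2$, the first condition in (1) holds. $\square$
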